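\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Sep}{\vec{\mathcal{S}}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\emptyset}{\varnothing}

\title{Solving Parity Games of Bounded $\Sep$-DAG-Width by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that exploit a width measure usually compute a decomposition first and then process it node by node.
In 2024 Hatzel and Schr\"oder followed this plan to solve parity games of bounded $\Sep$-DAG-width in polynomial time.
We give a short proof of their theorem in which no decomposition is computed.
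The algorithm closes a set of claims about the game under one substitution rule, and the only external result we use is memoryless determinacy.
\end{abstract}

\section{Introduction}

Treewidth was among the first graph parameters shown to help in solving parity games: Obdr\v{z}\'alek~\cite{Obd03} gave an algorithm that runs in polynomial time when the treewidth is bounded.
Since treewidth ignores the direction of edges, this prompted the same question for directed width measures.
Positive answers followed for DAG-width~\cite{BDHK06} and Kelly-width~\cite{HK08}.
A more recent measure is $\Sep$-DAG-width, due to Hatzel, Rabinovich and Wiederrecht (see~\cite{Hat23}).
It is defined through directed separations and is bounded on every class of bounded DAG-width.

Hatzel and Schr\"oder~\cite{HS24} extended polynomial-time solvability to this measure.
They compute an $\Sep$-DAG by means of a purpose-built cops-and-robber game, bring it into a normal form, and run the dynamic programme of~\cite{BDHK06} along it.
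The regions below the two children of a node may overlap, and a play may pass back and forth between them.
To handle this they build an auxiliary game with duplicated vertices and translate strategies in both directions.

Two other lines of work lead to the same conclusion.
Puchala and Rabinovich~\cite{PR17} adapted the simulation games of Fearnley and Schewe~\cite{FS13} to digraphs on which a bounded number of cops catch a robber, not necessarily monotonically.
This can be combined with the link between $\Sep$-DAGs and non-monotone cop strategies from~\cite{Hat23}.
Moreover, in 2026 OpenAI announced a polynomial-time algorithm for all parity games.
It reduces them to approximating the fixed point of a contraction, which is done by an intricate recursive search; see the accounts of Fearnley~\cite{Fea26} and Comin~\cite{Com26}.

In this paper we give a direct proof of the main result of~\cite{HS24} that uses none of these tools.

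\begin{proposition}\label{prop:main}
Parity games of bounded $\Sep$-DAG-width are solvable in polynomial time.
More precisely, in a game with $n$ vertices and $\Sep$-DAG-width $k$, the winner from every vertex can be found in time $n^{O(k)}$, after a polynomial-time renumbering of the priorities.
The algorithm is given neither $k$ nor an $\Sep$-DAG.
\end{proposition}

In Section~\ref{sec:claims} we describe the algorithm, which derives all claims of bounded size that follow from one rule.
In Section~\ref{sec:solve} we show that size $2k$ is enough.
The $\Sep$-DAG occurs only in this analysis, so we may fix one memoryless winning strategy beforehand and look only at claims that describe it.
Such claims can always be combined.
Overlapping regions therefore need no special treatment, and what remains is a short induction about vertex sets.

The ingredients have a history.
Our claims are a variant of the summaries of strategies in~\cite{Obd03,BDHK06} and of the strategy profiles in~\cite{FS13}; a similar device appears in Walukiewicz's work on pushdown games~\cite{Wal01}.
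Substitution followed by the removal of self-references underlies Gauss elimination for Boolean equation systems~\cite{Mad97} and the chaining calculus for max-atoms~\cite{BNR08}.
Deriving all small consequences, and using a decomposition only to prove that they suffice, is familiar from constraint satisfaction~\cite{DKV02}.
Our contribution is to combine these ideas into a short proof.

Hatzel and Schr\"oder also show how to compute an $\Sep$-DAG of minimum width $k$ in time $n^{O(k)}$.
We do not need this, but we include an independent short proof in Appendix~\ref{sec:compute}.

\section{Preliminaries}

\subsection{Digraphs and directed separations}

As in~\cite{HS24}, digraphs are finite and loopless.
Throughout, $D=(V,E)$ is a digraph on $n\geq 2$ vertices.
We write $N^+(v)$ for the set of out-neighbours of $v$, and $N^+[R]$ for $R\cup\bigcup_{v\in R}N^+(v)$.
A \emph{walk} may repeat vertices and has at least one edge.
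A \emph{separation} $(A\to B)$ consists of two sets with $A\cup B=V$ such that no edge leads from $B\setminus A$ to $A\setminus B$.
Equivalently, $N^+[V\setminus A]\subseteq B$.
An intersection of no subsets of $V$ is understood to be $V$.

\subsection{\texorpdfstring{$\Sep$}{S}-DAGs}

An \emph{$\Sep$-DAG} for $D$ is a non-empty acyclic digraph $T$, in which every node has at most two children (out-neighbours), together with a separation $(A_e\to B_e)$ of $D$ for every edge $e$ of $T$.
These separations must be \emph{consistent}: if the head of $e$ is the tail of $e'$, then $A_e\subseteq A_{e'}$ and $B_e\supseteq B_{e'}$.
The \emph{top separation} $(A_t\to B_t)$ and the \emph{bag} $\beta(t)$ of a node $t$ are given by
\[
 A_t=\bigcup_{e\text{ enters }t}A_e,\qquad
 B_t=\bigcap_{e\text{ enters }t}B_e,\qquad
 \beta(t)=B_t\cap\bigcap_{c\text{ child of }t}A_c .
\]
The \emph{width} of the $\Sep$-DAG is the largest size of a bag, and the \emph{$\Sep$-DAG-width} of $D$ is the least width of an $\Sep$-DAG for $D$.
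We call $R_t=V\setminus A_t$ the \emph{region} of $t$.
The region of a source is $V$.

\begin{observation}
Every node $t$ of an $\Sep$-DAG satisfies the following.
\begin{enumerate}[label=\textup{\textbf{(S\arabic*)}},noitemsep,leftmargin=3.5em]
\item\label{S1} $N^+[R_t]\subseteq B_t$.
\item\label{S2} $B_c\subseteq B_t$ and $R_c\subseteq R_t$ for every child $c$ of $t$.
\item\label{S3} $\beta(t)=B_t\setminus\bigcup_c R_c$, where $c$ ranges over the children of $t$.
\end{enumerate}
\end{observation}

\begin{proof}
For every edge $e$ entering $t$ we have $N^+[R_t]\subseteq N^+[V\setminus A_e]\subseteq B_e$, which gives~\ref{S1}.
We also have $B_c\subseteq B_{(t,c)}\subseteq B_e$ and $A_e\subseteq A_{(t,c)}\subseteq A_c$, which gives~\ref{S2}.
Finally, \ref{S3} restates the definition.
\end{proof}

In particular, a vertex lies in the bag of any lowest node whose region contains it, so the width is at least one.

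\subsection{Parity games}

A \emph{parity game} consists of a digraph $D$ in which every vertex has an out-neighbour, a set $V_0\subseteq V$, and \emph{priorities} $\Omega\colon V\to\N$.
Player~$0$ (Even) and player~$1$ (Odd) move a token along the edges forever.
Even chooses the edge when the token is in $V_0$, and Odd chooses it otherwise.
Even wins if the least priority seen infinitely often is even, and Odd wins if it is odd.
To \emph{solve} the game is to determine, for each starting vertex, who has a winning strategy.
Renumbering the priorities while preserving their order and parity, we may assume that they are at most $2n$.
A strategy is \emph{memoryless} if it always chooses the same out-neighbour at a given vertex.

\begin{theorem}[Memoryless determinacy~\cite{EJ91,Mos91}]\label{thm:det}
In every parity game, $V$ is the disjoint union of two sets $W_0$ and $W_1$ such that each player $i$ has a memoryless strategy $f_i$ that wins from all vertices of $W_i$.
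\end{theorem}

We fix $f_0$ and $f_1$ for the analysis.
An \emph{$i$-walk} is a walk that starts in $W_i$ and follows $f_i$ at the vertices of player $i$.
The \emph{priority} of a walk $(v_0,\dots,v_\ell)$ is $p=\min\{\Omega(v_0),\dots,\Omega(v_{\ell-1})\}$, and its \emph{outcome} is $(v_\ell,p)$.
If a walk with outcome $(y,p)$ is continued by a walk from $y$ with outcome $(x,q)$, the combined outcome is $(x,\min(p,q))$.

Every $i$-walk stays in $W_i$, since the winner of a play does not depend on a finite prefix.
Every closed $i$-walk has a priority congruent to $i$ modulo $2$, since repeating it forever gives a play that follows $f_i$.

We order priorities from worst to best for Even:
\[
 1\sqsubset 3\sqsubset 5\sqsubset\dots\sqsubset 4\sqsubset 2\sqsubset 0 .
\]
The symbol $\min$ always refers to the usual order.
For fixed $r$, the numbers $p\geq r$ form an interval of $\sqsubseteq$.
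The map $p\mapsto\min(p,r)$ collapses this interval to its element $r$ and fixes all other numbers, so it preserves $\sqsubseteq$.
Hence
\begin{equation}\label{eq:mono}
 p\sqsubseteq p'\text{ and }q\sqsubseteq q'\quad\text{imply}\quad\min(p,q)\sqsubseteq\min(p',q').
\end{equation}

\section{How to derive claims}\label{sec:claims}

In this section we present the algorithm and show that it never wrongly declares Even the winner.
No assumption on the width is needed here.

A \emph{claim} is a pair $(v,C)$ with $v\in V$ and $C\subseteq V\times\Omega(V)$.
It \emph{allows} an outcome $(x,p)$ if
\begin{enumerate}[label=\textup{\textbf{(A\arabic*)}},noitemsep,leftmargin=3.5em]
\item\label{A1} $(x,q)\in C$ for some $q\sqsubseteq p$, or
\item\label{A2} $x=v$ and $p$ is even.
\end{enumerate}
A claim that allows $(x,p)$ also allows $(x,p')$ whenever $p\sqsubseteq p'$.
Informally, Even claims that from $v$ she can force the play to be won by her or to reach an allowed outcome.
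Thus $(v,\emptyset)$ is the claim that she wins from $v$.

\begin{definition}
Fix an integer $m\geq 1$.
The \emph{$m$-derivable} claims, or \emph{derivable} claims for short, form the smallest set with the following two properties.
\begin{enumerate}[label=\textup{\textbf{(D\arabic*)}},leftmargin=3.5em]
\item\label{D1} \emph{Initial claims.}
If $v\in V_0$, then $(v,\{(w,\Omega(v))\})$ is derivable for every $w\in N^+(v)$.
If $v\notin V_0$, then $(v,N^+(v)\times\{\Omega(v)\})$ is derivable.
\item\label{D2} \emph{Substitution.}
A claim $(v,C')$ with $|C'|\leq m$ is derivable if there is a derivable claim $(v,C)$ such that, for each $(y,p)\in C$,
\begin{itemize}[noitemsep]
\item $(v,C')$ allows $(y,p)$, or
\item there is a derivable claim $(y,C_y)$ such that $(v,C')$ allows $(x,\min(p,q))$ for all $(x,q)\in C_y$.
\end{itemize}
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:time}
The set of $m$-derivable claims can be computed in time $n^{O(m)}$.
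\end{lemma}

\begin{proof}
At most $M=n^2+n(n^2+1)^m$ claims are initial or have at most $m$ pairs.
Start with a list of the initial claims and apply~\ref{D2} in rounds until nothing changes.
In a round we try all choices of $(v,C)$ and $(v,C')$ and scan the list once for each $(y,p)\in C$.
This takes time $M^3n^{O(1)}$, and there are at most $M+1$ rounds.
\end{proof}

\begin{lemma}\label{lem:sound}
If $(v,\emptyset)$ is derivable, then $v\in W_0$.
\end{lemma}

\begin{proof}
We show by induction on derivations that every derivable claim $(v,C)$ with $v\in W_1$ allows the outcome of some $1$-walk from $v$.
As closed $1$-walks have odd priority, such an outcome can only be allowed through~\ref{A1}.
In particular $C\neq\emptyset$, which proves the lemma.

For an initial claim take a single edge: the edge $(v,w)$ named in~\ref{D1} if $v\in V_0$, and the edge $(v,f_1(v))$ otherwise.

Now let $(v,C')$ be obtained from $(v,C)$ by~\ref{D2}.
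By induction there are a pair $(y,p)\in C$ and a $1$-walk from $v$ with outcome $(y,p')$, where $p\sqsubseteq p'$.
If $(v,C')$ allows $(y,p)$, it allows $(y,p')$ and we are done.
Otherwise consider the claim $(y,C_y)$ used for $(y,p)$ in~\ref{D2}.
Since $y\in W_1$, induction gives a pair $(x,q)\in C_y$ and a $1$-walk from $y$ with outcome $(x,q')$, where $q\sqsubseteq q'$.
Together the two walks form a $1$-walk from $v$ with outcome $(x,\min(p',q'))$.
The claim $(v,C')$ allows $(x,\min(p,q))$, so by~\eqref{eq:mono} it allows this outcome too.
\end{proof}

\section{Solving parity games}\label{sec:solve}

It remains to derive $(v,\emptyset)$ for all $v\in W_0$ when the width is small.
For $v\in W_0$, call a claim $(v,C)$ \emph{honest} if every pair in $C$ is the outcome of a $0$-walk from $v$ to a vertex other than $v$.
For $X\subseteq V$ we write $v\Rightarrow X$ if some honest derivable claim $(v,C)$ has $C\subseteq X\times\N$.
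To avoid case distinctions, we declare $v\Rightarrow X$ to be true for all $v\in W_1$.
The next lemma lists the only properties of this relation that the induction over the $\Sep$-DAG uses.

\begin{lemma}
For all $v\in V$ and $X,Y\subseteq V$ the following hold.
\begin{enumerate}[label=\textup{\textbf{(R\arabic*)}},noitemsep,leftmargin=3.5em]
\item\label{R1} $v\Rightarrow N^+(v)$.
\item\label{R2} If $v\Rightarrow Y$ and $Y\setminus\{v\}\subseteq X$, then $v\Rightarrow X$.
\item\label{R3} If $|X|\leq m$, $v\Rightarrow Y$, and $y\Rightarrow X$ for all $y\in Y\setminus X$, then $v\Rightarrow X$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $v\in W_0$.
For~\ref{R1} use an initial claim, with $w=f_0(v)$ if $v\in V_0$; it is honest as $D$ has no loops.
Property~\ref{R2} holds because an honest claim $(v,C)$ has no pair of the form $(v,p)$ in $C$.

For~\ref{R3}, let $(v,C)$ witness $v\Rightarrow Y$.
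If $(y,p)\in C$ and $y\notin X$, then $y\in W_0$, so some claim $(y,C_y)$ witnesses $y\Rightarrow X$.
Obtain $Z$ from $C$ by replacing each such pair $(y,p)$ with the pairs $(x,\min(p,q))$ for $(x,q)\in C_y$.
Every pair in $Z$ is the outcome of a $0$-walk from $v$ to a vertex of $X$.
Let $C'$ contain, for each vertex $x\neq v$ occurring in $Z$, the pair $(x,r)\in Z$ with the $\sqsubseteq$-least $r$.
Then $(v,C')$ is honest, $C'\subseteq X\times\N$ and $|C'|\leq m$.
This claim allows the pairs $(x,r)\in Z$ with $x\neq v$ by~\ref{A1}.
It allows those with $x=v$ by~\ref{A2}, since closed $0$-walks have even priority.
So it is derivable by~\ref{D2}.
\end{proof}

These properties let us eliminate vertices one at a time.

\begin{lemma}\label{lem:elim}
Let $U,Y\subseteq V$ with $|Y|\leq m$.
If $u\Rightarrow Y$ for all $u\in U$, then $u\Rightarrow Y\setminus U$ for all $u\in U$.
\end{lemma}

\begin{proof}
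Let $y\in Y\cap U$.
Then $y\Rightarrow Y\setminus\{y\}$ by~\ref{R2}, so $u\Rightarrow Y\setminus\{y\}$ for all $u\in U$ by~\ref{R3}.
Replace $Y$ with $Y\setminus\{y\}$ and repeat.
\end{proof}

\begin{lemma}\label{lem:complete}
If $D$ has an $\Sep$-DAG of width $k$ and $m\geq 2k$, then $(v,\emptyset)$ is $m$-derivable for every $v\in W_0$.
\end{lemma}

\begin{proof}
We show, by induction from the sinks upwards, that $v\Rightarrow\beta(t)$ for every node $t$ and every $v\in R_t$.
Put $U=\bigcup_c R_c$ and $Y=\bigcup_c\beta(c)$, where $c$ ranges over the children of $t$; both sets are empty if $t$ is a sink.
Then $|Y|\leq 2k$, and $Y\setminus U\subseteq B_t\setminus U=\beta(t)$ by~\ref{S2} and~\ref{S3}.

By induction and~\ref{R2} we have $u\Rightarrow Y$ for all $u\in U$.
Lemma~\ref{lem:elim} and~\ref{R2} improve this to $u\Rightarrow\beta(t)$ for all $u\in U$.
Now let $v\in R_t$.
By~\ref{S1} and~\ref{S3}, every out-neighbour of $v$ outside $\beta(t)$ lies in $U$.
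So~\ref{R1} and~\ref{R3} give $v\Rightarrow\beta(t)$, which completes the induction.

For a source $s$ we obtain $v\Rightarrow\beta(s)$ for all $v\in V$.
Lemma~\ref{lem:elim} with $U=V$ turns this into $v\Rightarrow\emptyset$.
For $v\in W_0$ this says that $(v,\emptyset)$ is derivable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, Even wins from $v$ exactly when $(v,\emptyset)$ is $2k$-derivable.
By Lemma~\ref{lem:time} this can be decided for all $v$ in time $n^{O(k)}$.

If $k$ is unknown, we also use the dual game, in which the players exchange their vertices and all priorities are raised by one.
It has the same digraph, and Even wins it exactly from $W_1$.
For $m=1,2,\dots$ compute the $m$-derivable claims of both games, and stop once every claim $(v,\emptyset)$ has been derived in one of them.
The answer is correct by Lemma~\ref{lem:sound}, and by Lemma~\ref{lem:complete} we stop at $m=2k$ at the latest.
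\end{proof}

Winning strategies can be found within the same time bound, because an $\Sep$-DAG remains valid when edges of $D$ are deleted.
At each vertex of player $i$ in $W_i$ in turn, delete all outgoing edges but one, chosen by trial so that $W_i$ does not change.
Theorem~\ref{thm:det} guarantees such a choice, and the chosen edges form a winning strategy for player $i$.

\appendix

\section{How to obtain an \texorpdfstring{$\Sep$}{S}-DAG}\label{sec:compute}

Here we reprove the second result of~\cite{HS24}.
Nothing above depends on it.

\begin{proposition}\label{prop:compute}
For a digraph with $n$ vertices and $\Sep$-DAG-width $k$, an $\Sep$-DAG of width $k$ can be found in time $n^{O(k)}$.
\end{proposition}

We keep from~\cite{HS24} the idea of considering only sets that are reachable from one vertex.
Fix $k\geq 1$.
For $X\subseteq V$ with $|X|\leq k$ and $w\notin X$, the \emph{$X$-cone} of $w$ consists of $w$ and all vertices reachable from $w$ in $D\setminus X$.
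The \emph{candidates} are $V$ and all these cones.
We process them in order of size.
For a candidate $Q$, let $Q_X$ be the union of the accepted $X$-cones that are proper subsets of $Q$.
We \emph{accept} $Q$ if there are sets $X_1,X_2$ of size at most $k$ with
\begin{equation}\label{eq:accept}
 \bigl|N^+[Q]\setminus(Q_{X_1}\cup Q_{X_2})\bigr|\leq k .
\end{equation}
The whole procedure takes time $n^{O(k)}$.

\begin{lemma}\label{lem:accept}
If $D$ has an $\Sep$-DAG of width at most $k$, then $V$ is accepted.
\end{lemma}

\begin{proof}
Put $S_t=B_t\setminus R_t$.
By~\ref{S2} and~\ref{S3} we have $S_t\subseteq\beta(t)$, so $|S_t|\leq k$.
We show, from the sinks upwards, that every candidate $Q$ with $N^+[Q]\cap R_t=Q$ is accepted.
At a source this applies to $Q=V$.

If $Q\subseteq R_c$ for a child $c$ of $t$, then $N^+[Q]\cap R_c=Q$ by~\ref{S2}, and induction applies.
Otherwise consider any child $c$ and any $w\in N^+[Q]\cap R_c$.
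Note that $w\in Q$, as $R_c\subseteq R_t$.
By~\ref{S1}, the $S_c$-cone $K$ of $w$ satisfies $N^+[K]\cap R_c=K$, so it is accepted by induction.
No walk inside $R_t$ leaves $Q$, hence $K\subseteq Q\cap R_c\subsetneq Q$, and so $w\in Q_{S_c}$.
With~\ref{S1} and~\ref{S3} it follows that
\[
 N^+[Q]\setminus\bigcup_c Q_{S_c}\;\subseteq\;B_t\setminus\bigcup_c R_c\;=\;\beta(t).
\]
Thus the sets $S_c$, with $\emptyset$ for each missing child, satisfy~\eqref{eq:accept}.
\end{proof}

\begin{lemma}\label{lem:build}
If $V$ is accepted, then an $\Sep$-DAG of width at most $k$ can be built in time $n^{O(k)}$.
\end{lemma}

\begin{proof}
For each accepted set $Q$, create a node labelled $Q$ and fix $X_1,X_2$ satisfying~\eqref{eq:accept}.
For each $i$ with $Q_{X_i}\neq\emptyset$, add an edge from this node to the root of a binary tree whose leaves are the nodes of the cones making up $Q_{X_i}$.
The inner nodes of the tree are new, and each is labelled with the union of its children's labels.
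The result is acyclic, as the cones at the leaves are smaller than $Q$.
Keep only the part reachable from the node of the accepted set $V$.

Give each edge the separation $(V\setminus L\to N^+[L])$, where $L$ is the label of its head.
This is consistent, because the label of a child is contained in that of its parent.
The bag of a node labelled $L$ is $N^+[L]$ minus the labels of its children.
For the node of an accepted set it has size at most $k$ by~\eqref{eq:accept}.
For an inner tree node it is $N^+[L]\setminus L$, which lies in $X_i$ because $L$ is a union of $X_i$-cones.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compute}]
Run the procedure for $k=1,2,\dots$ until $V$ is accepted.
By Lemmas~\ref{lem:accept} and~\ref{lem:build} this first happens when $k$ is the $\Sep$-DAG-width of $D$, and Lemma~\ref{lem:build} then provides the $\Sep$-DAG.
\end{proof}

\end{document}
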